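\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumitem,url}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\IV}{\mathcal{I}_V}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Explained asymmetry in contingency tables with many variables:\\ a trichotomy for $f$-divergence models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymmetry model for an $r^T$ contingency table can be built from any $f$-divergence, and simulations with three variables suggest that the choice has little effect on the fit.
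This study shows that the choice is decisive when the number $T$ of variables is large.
We consider the largest expected log-likelihood per observation that the $f$-divergence-based Gaussian symmetry model gains over complete symmetry.
For tables with bounded pairwise interactions, a bounded covariance matrix, heterogeneous means and equally spaced scores, we determine its order for every power divergence.
The gain is of order $T$ for $\lambda=0$, of order $\sqrt{T}$ for every $\lambda<0$, and equal to $\lambda^{-1}\log T+O(1)$ for $\lambda>0$.
Hence the Kullback--Leibler divergence is the only power divergence whose model explains a nonvanishing fraction of the asymmetry.
The last conclusion extends to discretized normal distributions with general correlations, and the logarithmic upper bound holds for every observed table.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a categorical response is recorded $T$ times on each subject, the usual point of departure is the \textit{complete symmetry} (S) model, under which the order of the occasions carries no information.
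Panel data seldom have this structure.
Opinions drift, and adjacent waves resemble each other more than distant ones do.
An asymmetry model is useful to the extent that it accounts for such departures with few parameters.

For square ordinal tables, \citet{agresti1983} and \citet{tomizawa1991} obtained such models by imitating the bivariate normal density, and \citet{yamamoto2007} carried the construction to multi-way tables.
In a second line of work, \citet{kateri1997} and \citet{kateri2007} characterized asymmetry models as minimizers of the Kullback--Leibler (KL) divergence from symmetry, and then replaced it by an arbitrary $f$-divergence.
\citet{okahara2024b} joined the two lines in the \textit{$f$-divergence-based Gaussian symmetry} (GS$[f]$) model.
From simulations with trivariate normal distributions, they concluded that its performance is robust to the choice of $f$, and they advised choosing $f$ for the interpretation that it offers.
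Differences in fit have been noticed in particular data sets \citep{kateri2015,okahara2024a}, but we know of no result that quantifies them or that treats a growing number of variables.

In this study, we ask whether the freedom to choose $f$ survives as $T$ grows.
The models have the same number of parameters, are tangent to each other along the S model, and come from the same moment constraints.
Nevertheless, their explanatory power has three different orders.
For a broad class of tables whose KL-divergence from symmetry is of order $T$, the KL model explains an amount of order $T$, the Hellinger model an amount of order $\sqrt T$, and the Pearsonian model only $\log T+O(1)$.
We prove matching upper and lower bounds in each case.
The upper bounds persist if the scores are estimated, and even if the quadratic form in the model is replaced by arbitrary two-factor terms.

Related effects are known in other settings.
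Minimizers of some entropy functionals acquire a singular component \citep{borwein1993}, and \citet{dobas2026} found that a one-parameter $q$-exponential random graph can behave like the uniform one in the large-size limit.
Our problem requires bounds that are uniform over about $T^2/2$ parameters of unrestricted size, with a separate normalization on each symmetric set.
For the bound of order $\sqrt T$, we combine an entropy argument with an inequality of Littlewood--Offord type.
The optimal inequality for point probabilities of quadratic polynomials is due to \citet{kwan2023}; see \citet{grebennikov2026} and \citet{openai2026} for general degree, and \citet{spink2016} for a related count of local maxima.
We need a small-ball version for dependent signs, and we prove it directly by adapting a second-moment computation of \citet{diakonikolas2014} and \citet{harsha2014}.
The use of a random matching to pass from permutations to signs is also familiar in that literature \citep{kwan2019}.

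Section \ref{sec:prelim} fixes the notation and classifies the divergences.
Section \ref{sec:main} defines the explained asymmetry and states the trichotomy.
Section \ref{sec:bounds} gives the bounds from which it follows.
Section \ref{sec:examples} applies them to Markov panels and discretized normal distributions, and Section \ref{sec:conclusion} concludes.
The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
Section \ref{subsec:notation} recalls the model, and Section \ref{subsec:div} introduces the feature of $f$ that governs our results.

\subsection{Notation}\label{subsec:notation}
Fix $r\ge2$, and let $T\ge2$, $V=\{1,\dots,T\}$ and $\IV=\{1,\dots,r\}^T$.
The \textit{symmetric set} $D(\bi)$ consists of all rearrangements of the cell $\bi=(i_1,\dots,i_T)$.
For a function $w$ on $\IV$, we write $w^S(\bi)$ for its average over $D(\bi)$, and we call $w$ \textit{symmetric} if $w=w^S$.
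We call it \textit{pairwise} if it is a sum of functions that each depend on at most two coordinates.
The uniform average over a set $D$ is $\E_D$, and expectation under a distribution $\bp$ is $\E_{\bp}$.

The categories carry scores $u_1<\dots<u_r$, and $\bu_{\bi}=(u_{i_1},\dots,u_{i_T})^\top$.
Let $f$ be twice differentiable and strictly convex on $(0,\infty)$, with derivative $F$.
For a strictly positive distribution $\bpi$, put $\rho(\bi)=\pi_{\bi}/\pi^S_{\bi}$.
The GS$[f]$ model of \citet{okahara2024b} states that
\begin{equation}\label{eq:model}
F(\rho(\bi))=\eta(\bi)+\gamma(\bi),\qquad \bi\in\IV,
\end{equation}
where $\eta(\bi)=\bu_{\bi}^\top\boldsymbol{\alpha}+\bu_{\bi}^\top\boldsymbol{B}\bu_{\bi}$ and $\gamma$ is symmetric.
It places no restriction on $\bpi^S$.
Thus every positive solution $\rho$ of \eqref{eq:model} with $\rho^S=1$ arises from a member of the model.
An affine change of scores leaves the model unchanged, so we take $u_1=0$ and $u_r=1$.

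If $\eta$ is allowed to be any pairwise function, we call \eqref{eq:model} the QS$_2[f]$ model.
For $F=\log$, this is the second-order quasi-symmetry of \citet{bhapkar1990}.
It contains the GS$[f]$ model for every choice of scores.

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $T$.
We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Divergence Measures}\label{subsec:div}
\begin{definition}
The function $f$ has \textit{index} $\lambda\ne0$ if the function
\[
\Psi(x)=\begin{cases}F(x)-F(0+),&\lambda>0,\\ F(\infty)-F(x),&\lambda<0,\end{cases}
\]
is finite and satisfies $\Psi(x)\asymp x^\lambda$ as $x\to\infty$.
\end{definition}

The power divergence of \citet{cressie1984} with parameter $\lambda\neq0$ has $F(x)=(x^\lambda-1)/\lambda$, so its index is $\lambda$.
The KL-divergence has $F=\log$ and is treated separately.
If $f$ has index $\lambda$, then $\Psi^{1/\lambda}$ is positive and increasing, and $1+\Psi(x)^{1/\lambda}\asymp 1+x$ on all of $(0,\infty)$.
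Under the QS$_2[f]$ model, the function $q=\Psi(\rho)$ therefore has the following properties:
\begin{equation}\label{eq:q}
q>0,\qquad q=\text{pairwise}+\text{symmetric},\qquad 1+q^{1/\lambda}\asymp1+\rho .
\end{equation}
Our upper bounds use nothing else about the model.
Throughout, we put $a=1/|\lambda|$.

\section{Asymmetry Explained by the GS$[f]$ Model}\label{sec:main}

\subsection{Explained Asymmetry and Its Order}
\begin{definition}
For a distribution $\bp$ on $\IV$, the \textit{total asymmetry} and the \textit{explained asymmetry} are
\[
A(\bp)=\sum_{\bi\in\IV}p_{\bi}\log\frac{p_{\bi}}{p^S_{\bi}},\qquad
\Gamma_f(\bp)=\sup_{\bpi\in \mathrm{GS}[f]}\ \sum_{\bi\in\IV}p_{\bi}\log\frac{\pi_{\bi}}{\pi^S_{\bi}} .
\]
\end{definition}

Because $\bpi^S$ is free, the infimum of the KL-divergence $D_{\KL}(\bp\parallel\bpi)$ over the model is $A(\bp)-\Gamma_f(\bp)$.
Hence $0\le\Gamma_f\le A\le T\log r$.
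For the proportions $\hat\bp$ in a multinomial sample of size $n$, the likelihood ratio statistics satisfy
\begin{equation}\label{eq:G2}
G^2(\mathrm S)=2nA(\hat\bp),\qquad G^2(\mathrm S)-G^2(\mathrm{GS}[f])=2n\Gamma_f(\hat\bp).
\end{equation}
The function $\Gamma_f$ is convex, and so it is continuous at every positive $\bp$.
If such a $\bp$ is not symmetric, then $\Gamma_f(\bp)/A(\bp)$ is the almost sure limit, as $n\to\infty$, of the fraction of $G^2(\mathrm S)$ that the model removes.
The quantity is also meaningful for sparse tables.
Whatever the sample size and the estimator, a fitted model cannot outperform $\bp^S$ by more than $\Gamma_f(\bp)$ in expected log-likelihood for a new subject.

Let $X=(X_1,\dots,X_T)$ have distribution $\bp$, and put $\mu_s=\E u_{X_s}$ and $\bar\mu=T^{-1}\sum_s\mu_s$.
We consider three conditions, with positive constants $W$, $\delta$ and $K$.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
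\item \textit{Bounded interactions.} We have $\log p_{\bi}=\sum_s\phi_s(i_s)+\sum_{s<t}\phi_{st}(i_s,i_t)+\gamma(\bi)$, where $\gamma$ is an arbitrary symmetric function and, for each $s$, the supremum norms of the terms $\phi$ that involve $i_s$ sum to at most $W$.
\item \textit{Heterogeneous means.} We have $\sum_s(\mu_s-\bar\mu)^2\ge\delta T$.
\item \textit{Bounded covariance.} The covariance matrix of $(u_{X_1},\dots,u_{X_T})$ has no eigenvalue above $K$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the scores be equally spaced.
The following hold for all sufficiently large $T$, uniformly over the distributions $\bp$ that satisfy \textup{(C1)--(C3)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For the KL-divergence, $\Gamma_{\KL}(\bp)\asymp A(\bp)\asymp T$.
\item If $f$ has index $\lambda>0$, then $\Gamma_f(\bp)=\lambda^{-1}\log T+O(1)$.
\item If $f$ has index $\lambda<0$ and $F(0+)=-\infty$, then $\Gamma_f(\bp)\asymp\sqrt T$.
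\end{enumerate}
The constants depend only on $f$, $r$, $W$, $\delta$ and $K$.
\end{theorem}

This follows from $A(\bp)\le T\log r$ and Theorems \ref{thm:pos}, \ref{thm:neg} and \ref{thm:lower} below.

\subsection{Particular $f$-functions}
Every power divergence falls under exactly one case of Theorem \ref{thm:main}.
Table \ref{tab:orders} lists the common choices, together with one divergence outside that family.
A positive index determines the leading constant, whereas all negative indices give the same order.

\begin{table}[ht]
\centering
\caption{Explained asymmetry under the conditions of Theorem \ref{thm:main}}\label{tab:orders}
\begin{tabular}{llcl}
\toprule
Divergence & $F(x)$ & Index & $\Gamma_f(\bp)$\\
\midrule
Pearson's $\chi^2$ & $x-1$ & $1$ & $\log T+O(1)$\\
Cressie--Read, $\lambda=2/3$ & $3(x^{2/3}-1)/2$ & $2/3$ & $(3/2)\log T+O(1)$\\
Kullback--Leibler & $\log x$ & -- & $\asymp T$\\
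Hellinger & $2(1-x^{-1/2})$ & $-1/2$ & $\asymp\sqrt T$\\
Reverse Kullback--Leibler & $1-x^{-1}$ & $-1$ & $\asymp\sqrt T$\\
Jensen--Shannon & $2\log\{2x/(1+x)\}$ & $-1$ & $\asymp\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds on the Explained Asymmetry}\label{sec:bounds}
After some preparations, we give the upper bounds in Sections \ref{subsec:pos} and \ref{subsec:neg} and the lower bounds in Section \ref{subsec:lower}.
Each uses only part of the hypotheses of Theorem \ref{thm:main}.

\subsection{Preparations}
Fix disjoint pairs $\{s_k,t_k\}\subset V$.
The cells obtained from a given cell by exchanging the two entries within some of these pairs form a \textit{cube}.
The cubes partition each symmetric set.
We label the cells of a cube by the signs $\omega_k=\operatorname{sgn}(i_{s_k}-i_{t_k})$, omitting the pairs whose entries are equal.
On a cube, a symmetric function is constant and a pairwise function is a polynomial of degree at most two in the signs.

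We call functions $g_k:\IV\to[-1,1]$ a \textit{system of contrasts} if $g_k$ changes sign under the exchange of the $k$th pair and is unchanged under the exchange of any other pair.
Examples are
\begin{equation}\label{eq:contrasts}
u_{i_{s_k}}-u_{i_{t_k}},\qquad u_{i_{s_k}}^2-u_{i_{t_k}}^2,\qquad u_{i_{h_k}}(u_{i_{s_k}}-u_{i_{t_k}}),
\end{equation}
where $h_k$ lies in none of the pairs.
They compare means, second moments and mixed moments, respectively.
On each cube, $g_k$ vanishes or equals $\omega_k$ times a constant in $[-1,1]$.
Since $\cosh z\le e^{z^2/2}$, every symmetric set $D$ satisfies
\begin{equation}\label{eq:subg}
\E_D\exp\Bigl(\sum_k\theta_kg_k\Bigr)\le\exp\Bigl(\frac12\sum_k\theta_k^2\Bigr).
\end{equation}
The average of $(\mu_s-\mu_t)^2$ over $s\ne t$ is $2\sum_s(\mu_s-\bar\mu)^2/(T-1)$.
Hence, for any means $\{\mu_s\}$, there are $\lfloor T/2\rfloor$ disjoint pairs with
\begin{equation}\label{eq:pairs}
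\mu_{s_k}\ge\mu_{t_k},\qquad \sum_k(\mu_{s_k}-\mu_{t_k})^2\ge\sum_s(\mu_s-\bar\mu)^2 .
\end{equation}

We use one external result.
For $0<b<b'<\infty$, there is a constant $C=C(b,b',r)$ such that every pairwise function $g$ on $\{1,\dots,r\}^T$ satisfies
\begin{equation}\label{eq:hyper}
(\E|g|^{b'})^{1/b'}\le C\,(\E|g|^b)^{1/b}
\end{equation}
under the uniform distribution.
For $b=2$, this is the hypercontractive inequality for functions of low degree \citep[Section 10.3]{odonnell2014}.
The other cases follow from it by H\"older's inequality.

\subsection{Divergences of Positive Index}\label{subsec:pos}
For a positive index, the model contains no strongly asymmetric table at all.

\begin{theorem}\label{thm:pos}
Let $f$ have index $\lambda>0$, and let $\bpi$ satisfy the \textup{QS}$_2[f]$ model.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $C=C(f,r)$ such that $\pi_{\bi}\le CT^{1/\lambda}\pi^S_{\bi}$ for all cells.
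Consequently, $\Gamma_f(\bp)\le\lambda^{-1}\log T+\log C$ for every $\bp$, and every observed table satisfies
\[
G^2(\mathrm S)-G^2(\mathrm{GS}[f])\le2n(\lambda^{-1}\log T+\log C).
\]
\item There is $C=C(f)$ such that $\sum_k(\E_{\bpi}g_k)^2\le C$ for every system of contrasts.
In particular, the marginal means of $\bpi$ satisfy $\sum_s(\mu_s-\bar\mu)^2\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\E$ be the uniform average over $\IV$.
Since $\rho^S=1$, we have $\E\rho=1$, and \eqref{eq:q} gives $\E q^a\le C$.
For a permutation $\sigma$ of the coordinates, put $g(\bi)=q(\bi)-q(\sigma\bi)$.
The symmetric part of $q$ cancels, so $g$ is pairwise.
As $q>0$, we have $|g(\bi)|^a\le q(\bi)^a+q(\sigma\bi)^a$.
Thus $\E|g|^a\le C$, and $\E g^2\le C$ by \eqref{eq:hyper} or, if $a\ge2$, by Jensen's inequality.

A pairwise function is a linear combination of at most $r^2T^2$ characters of $\mathbb Z_r^T$, which are orthonormal and of modulus one.
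The Cauchy--Schwarz inequality gives $\max|g|\le rT(\E g^2)^{1/2}\le CT$.
Since $\sigma$ is arbitrary, $q$ varies by at most $CT$ on each symmetric set.
Each such set contains a cell with $\rho\le1$, that is, with $q\le\Psi(1)$.
Hence $q\le CT$ and $\rho\le CT^a$ everywhere.
The last claim follows from \eqref{eq:G2}.

(ii) Let $Q$ be a cube.
By Bessel's inequality, \eqref{eq:q}, and \eqref{eq:hyper} with $r=2$,
\[
\sum_k(\E_Q\,\rho g_k)^2\le\E_Q\,\rho^2\le C(1+\E_Q\,q^{2a})\le C(1+\E_Q\,q^a)^2\le C(1+\E_Q\,\rho)^2 .
\]
Because $\bpi^S$ is constant on cubes, $\E_{\bpi}g_k=\sum_Q\pi^S(Q)\,\E_Q\,\rho g_k$, where $\pi^S(Q)$ is the mass of $Q$.
By the triangle inequality, the Euclidean norm of the vector $(\E_{\bpi}g_k)_k$ is at most a constant times $\sum_Q\pi^S(Q)(1+\E_Q\,\rho)=2$.
The claim about means follows from \eqref{eq:pairs}.
\end{proof}

\begin{remark}
\citet[Theorem 1]{okahara2024b} derive the GS$[f]$ model by minimizing the divergence under prescribed moments, and they remark that positivity is not automatic.
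Part (ii) shows how restrictive positivity is.
Once the prescribed means have $\sum_s(\mu_s-\bar\mu)^2>C$, the minimizer has an empty cell, because a positive minimizer would solve the Lagrange equations \eqref{eq:model}.
\end{remark}

\subsection{Divergences of Negative Index}\label{subsec:neg}
For a negative index, $\rho$ can be exponentially large where $q$ is close to zero.
The next theorem shows that a table with bounded interactions rarely produces an observation in such a cell, however the parameters are chosen.

\begin{theorem}\label{thm:neg}
Let $f$ have index $\lambda<0$, and let $\bp$ satisfy \textup{(C1)} or be a mixture of distributions that satisfy \textup{(C1)} with the same $W$.
There is $C=C(f,r)$ such that every $\bpi$ in the \textup{QS}$_2[f]$ model satisfies
\[
\sum_{\bi\in\IV}p_{\bi}\log\frac{\pi_{\bi}}{\pi^S_{\bi}}\le Ce^{CW}\sqrt T .
\]
\end{theorem}

The proof is given in the Appendix and has two parts.
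First, exchanging all pairs of a random perfect matching turns the observed cell $X$ into a cell $Y$ whose entropy is nearly that of the uniform distribution on $D(X)$.
Second, by undoing $m$ of the exchanges we reach a cell where $q$ is at most $T^2q(X)$, and the number $m$ that is needed has tail probability $O(m^{-1/2})$.
Since $\rho$ has average one on $D(X)$, this limits $\log\rho(X)$, on average, to the order $\log T+m\log(eT/m)$, whose expectation is $O(\sqrt T)$.

\subsection{Attainment of the Bounds}\label{subsec:lower}
\begin{theorem}\label{thm:lower}
Let $\bp$ be a distribution on $\IV$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every system of contrasts of the forms \eqref{eq:contrasts} satisfies $\Gamma_{\KL}(\bp)\ge\frac12\sum_k(\E_{\bp}g_k)^2$.
In particular, \textup{(C2)} implies $\Gamma_{\KL}(\bp)\ge\delta T/2$.
\item If $f$ has index $\lambda>0$, then \textup{(C2)} and \textup{(C3)} imply $\Gamma_f(\bp)\ge\lambda^{-1}\log T-C$.
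\item If $f$ has index $\lambda<0$, $F(0+)=-\infty$ and the scores are equally spaced, then \textup{(C2)} and \textup{(C3)} imply $\Gamma_f(\bp)\ge c\sqrt T-C$.
\end{enumerate}
Here $c$ and $C$ depend only on $f$, $r$, $\delta$ and $K$.
\end{theorem}

\begin{proof}
For (i), take $\theta_k=\E_{\bp}g_k$, $w=\exp(\sum_k\theta_kg_k)$ and $\rho=w/w^S$.
This ratio satisfies \eqref{eq:model} with $F=\log$, and \eqref{eq:subg} gives $\E_{\bp}\log\rho\ge\frac12\sum_k\theta_k^2$.
The second claim follows from \eqref{eq:pairs}.
Parts (ii) and (iii) are proved in the Appendix.
\end{proof}

\begin{remark}
The model constructed for (iii) singles out a hyperplane in the space of score vectors.
On each symmetric set that meets the hyperplane, it places at least half of the conditional probability there.
It gains an amount of order $T$ from a fraction of order $T^{-1/2}$ of the subjects.
If the data came from this model itself, with $\bpi^S$ concentrated mainly on those sets, the gain would be of order $T$.
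Thus Theorem \ref{thm:neg} needs some condition on $\bp$.
\end{remark}

\section{Applications}\label{sec:examples}

\subsection{Markov Panels}
\begin{corollary}
Let $X_1,\dots,X_T$ be a Markov chain, not necessarily homogeneous in time, whose initial and transition probabilities are at least $\varepsilon>0$.
If the scores are equally spaced and \textup{(C2)} holds, then all the conclusions of Theorem \ref{thm:main} hold.
\end{corollary}

\begin{proof}
Condition (C1) holds with $W=2\log(1/\varepsilon)$.
Each transition contracts the oscillation of a function by the factor $1-r\varepsilon$.
Hence $|\mathrm{Cov}(u_{X_s},u_{X_t})|\le(1-r\varepsilon)^{|s-t|}$, and (C3) holds with $K=2/(r\varepsilon)$.
\end{proof}

For example, let $p_{\bi}\propto\exp(\sum_{s\le T/2}u_{i_s})$, which describes independent responses with one change of level.
The KL model holds exactly.
The Hellinger and Pearsonian models, with the same number of parameters, explain fractions of order $T^{-1/2}$ and $T^{-1}\log T$ of the asymmetry.

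The separation does not require unequal means.
Take a fixed stationary chain with positive transition probabilities and $\E u_{X_1}u_{X_2}\ne\E u_{X_1}u_{X_3}$.
The third contrast in \eqref{eq:contrasts}, applied to consecutive disjoint triples, gives $\Gamma_{\KL}(\bp)\asymp T$, while Theorems \ref{thm:pos} and \ref{thm:neg} still apply.

\subsection{Discretized Normal Distributions}
The simulations of \citet{okahara2024b} classify correlated normal variables by common cut points.
Such a table need not satisfy (C1), but the qualitative conclusion remains valid.

\begin{corollary}\label{cor:normal}
Let $\bp$ arise from $N_T(\boldsymbol\nu,\boldsymbol\Sigma)$ by classifying every coordinate with the same $r-1$ fixed, distinct cut points.
Suppose that $|\nu_s|\le K$ and $\Sigma_{ss}\le K$ for all $s$, and that all eigenvalues of $\boldsymbol\Sigma$ are at least $1/K$.
If $f$ has index $\lambda\ne0$, then
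\[
\Gamma_f(\bp)\le CT^{1-c},
\]
where $c$ and $C$ depend only on $f$, $K$ and the cut points.
Under \textup{(C2)}, it follows that $\Gamma_f(\bp)/A(\bp)\to0$ as $T\to\infty$, whereas $\Gamma_{\KL}(\bp)/A(\bp)\ge\delta/(2\log r)$.
\end{corollary}

The proof is in the Appendix.
No upper bound on the eigenvalues is assumed, so equicorrelated and factor structures are covered.

\section{Conclusion}\label{sec:conclusion}
This study determined how much asymmetry the GS$[f]$ model can explain when there are many variables.
All versions of the model agree to first order at complete symmetry, and our results are consistent with similar fits in mildly asymmetric three-way tables.
For long panels, however, $f$ cannot be chosen on grounds of interpretation alone.
Within the power family, only the KL model keeps pace with the asymmetry as it accumulates over the variables.

Some questions remain.
Our constants are not optimized, and they do not identify the value of $T$ at which the separation becomes important in practice.
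For a negative index, we have not found the exact order for incommensurable scores or for the general normal tables of Corollary \ref{cor:normal}.

\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Theorem \ref{thm:neg}}
An \textit{Ising law of width $W$} on $\{-1,1\}^N$ has probabilities proportional to $\exp(b^\top\omega+\omega^\top J\omega/2)$, where $J$ is symmetric with zero diagonal and $|b_l|+\sum_{l'}|J_{ll'}|\le W$ for all $l$.
Conditioning on some of the signs leaves an Ising law of width $W$.
In Lemmas \ref{lem:blocks} and \ref{lem:subcube}, $\omega$ has such a law, $q$ is a polynomial of degree at most two that is positive on $\{-1,1\}^N$, and $C$ is an absolute constant.

\begin{lemma}\label{lem:blocks}
Let $t>0$, and consider $k\ge1$ disjoint blocks, each consisting of one or two coordinates.
Suppose that, at every point with $q\le t$ and for every block, some change of the signs in that block raises $q$ by more than $t$.
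Then $\Pr(q(\omega)\le t)\le e^{C(1+W)}k^{-1/2}$.
\end{lemma}

\begin{proof}
First suppose that the signs are independent and that those in the blocks take each value with probability at least $\beta$.
Condition on the signs outside the blocks.
Let $\xi_j$ be the configuration of block $j$, let $\xi'$ be an independent copy of $\xi$, and let $\xi^{(j)}$ be $\xi$ with $\xi_j$ replaced by $\xi'_j$.
Put
\[
\vartheta(z)=\operatorname{sgn}(z)\,1\{|z|>t\},\qquad M=\sum_{j=1}^k\vartheta\bigl(q(\xi^{(j)})-q(\xi)\bigr).
\]
If $q(\xi)\le t$, then no term of $M$ is negative, because $q>0$.
Moreover, each term equals one with conditional probability at least $\beta^2$.
Thus $\E[M\mid\xi]\ge\beta^2k$ on this event, and
\[
\Pr(q\le t)\le \E M^2/(\beta^4k^2).
\]

To bound $\E M^2$, draw two independent configurations for each block, and let a uniform sign $\epsilon_j$ decide which is $\xi_j$ and which is $\xi'_j$.
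Condition on the drawn configurations.
Then $q(\xi)$ is a polynomial of degree at most two in $\epsilon$.
Write $\partial_jh=(h|_{\epsilon_j=1}-h|_{\epsilon_j=-1})/2$ and $v_j=\vartheta(2\partial_jq)$, so that $M=-\sum_j\epsilon_jv_j$.
The function $v_j$ takes values in $[-1,1]$, does not involve $\epsilon_j$, and is a nondecreasing function of an affine function of $\epsilon$.
Hence each $\partial_lv_j$ lies in $[-1,1]$ and is either nonnegative everywhere or nonpositive everywhere.
The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_l\E(\partial_lv_j)^2\le\sum_l|\E\,\partial_lv_j|=\sum_l|\E\,\epsilon_lv_j|\le\sqrt k .
\]
For $j\ne l$, averaging over $\epsilon_j$ and $\epsilon_l$ shows that
\[
\E[\epsilon_j\epsilon_lv_jv_l]=\E[\partial_lv_j\,\partial_jv_l]\le\tfrac12\E(\partial_lv_j)^2+\tfrac12\E(\partial_jv_l)^2 .
\]
Therefore $\E M^2\le k+k^{3/2}$, and
\begin{equation}\label{eq:indep}
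\Pr(q\le t)\le2\beta^{-4}k^{-1/2}.
\end{equation}

For a general Ising law, we use the Hubbard--Stratonovich transformation.
The matrix $J'=J+(W+1)I$ is positive definite, with norm at most $2W+1$.
Let $\zeta\sim N(0,J')$ be independent of $\omega$, and put $h=b+J'\omega+\zeta$.
The joint density of $(\omega,h)$ is $\exp(h^\top\omega)$ times a function of $h$.
Thus the signs are independent given $h$, and $\omega_l$ takes each value with probability at least $e^{-2|h_l|}/2$.

The sum of $\zeta_l^2$ over all coordinates in the blocks has mean at most $2k(W+1)$ and variance at most $4k(2W+1)^2$.
By Chebyshev's inequality, it is at most $4k(W+1)$ with probability at least $1-4/k$.
In that case, at least $k/2$ blocks have $\zeta_l^2\le8(W+1)$ in all their coordinates, and for these coordinates
\[
|h_l|\le2W+1+|\zeta_l|\le5(W+1).
\]
Given $h$, apply \eqref{eq:indep} to the blocks on which $|h_l|\le5(W+1)$, with $\beta=e^{-10(W+1)}/2$.
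We obtain $\Pr(q\le t)\le4/k+2\beta^{-4}(k/2)^{-1/2}$.
\end{proof}

A \textit{subcube of codimension $m$} is a subset of $\{-1,1\}^N$ obtained by fixing $m$ signs.

\begin{lemma}\label{lem:subcube}
Let $N\ge1$, and let $m(\omega)$ be the least codimension of a subcube on which $q\le4N^2q(\omega)$.
The subcube need not contain $\omega$.
Then $\Pr(m(\omega)>z)\le e^{C(1+W)}z^{-1/2}$ for all $z>0$.
\end{lemma}

\begin{proof}
The subcube $\{\omega\}$ shows that $m(\omega)\le N$.
After adjusting $C$, it suffices to treat $z=3k$ for a positive integer $k$.
We may assume that some point has $m>3k$.
Let $t$ be the largest value of $q$ at such a point.
Then $\Pr(m>3k)\le\Pr(q\le t)$, and
\begin{equation}\label{eq:nosub}
\text{$q$ exceeds $4N^2t$ somewhere on every subcube of codimension at most $3k$.}
\end{equation}

Write $q$ in multilinear form, and call $\{l,l'\}$ \textit{heavy} if the coefficient of $\omega_l\omega_{l'}$ exceeds $t$ in absolute value.
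The four values of $q$ obtained by varying a heavy pair have an alternating sum that exceeds $4t$ in absolute value.
As they are positive, one of them exceeds $2t$.
Hence, if there are $k$ disjoint heavy pairs, Lemma \ref{lem:blocks} completes the proof.

Otherwise, the union $U$ of a maximal family of disjoint heavy pairs has fewer than $2k$ elements and meets every heavy pair.
Condition on the signs in $U$.
In the remaining signs, $q$ has quadratic coefficients of absolute value at most $t$.
Let $U'$ be the set of remaining coordinates whose linear coefficient, after the conditioning, exceeds $Nt$ in absolute value.
Changing one sign in $U'$ changes $q$ by more than $2t$, and at a point with $q\le t$ the change must be upward.
If $|U'|\ge k$, then Lemma \ref{lem:blocks} bounds the conditional probability that $q\le t$.

If $|U'|<k$, that conditional probability is zero.
Indeed, suppose that a point with the given signs in $U$ has $q\le t$, and fix its signs in $U\cup U'$.
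On the resulting subcube,
\[
q\le t+N\cdot2Nt+\binom N2\cdot2t\le4N^2t,
\]
which contradicts \eqref{eq:nosub}.
Averaging over the signs in $U$ gives the result.
\end{proof}

Below, $H$ denotes Shannon entropy with natural logarithms.

\begin{lemma}\label{lem:entropy}
Let $T$ be even and $\bi\in\IV$.
Obtain $Y$ from $\bi$ by exchanging the entries of every pair in a uniformly random perfect matching of $V$.
Then
\[
H(Y)\ge\log|D(\bi)|-(r^2+1)\log(T+1).
\]
\end{lemma}

\begin{proof}
For $\bj\in D(\bi)$, let $\boldsymbol n(\bj)$ be the $r\times r$ matrix with entries $n_{xy}=|\{s:i_s=x,\ j_s=y\}|$.
Put $\Lambda=T!/\prod_{x,y}n_{xy}!$ and $P(\bj)=\Pr(Y=\bj)$.
Exactly $\Lambda/|D(\bi)|$ cells share the matrix $\boldsymbol n(\bj)$.

A matching produces $\bj$ if and only if it pairs the positions of each type $(x,y)$ with those of type $(y,x)$.
If $P(\bj)>0$, the matrix is therefore symmetric with even diagonal, and the number of such matchings is
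\[
\prod_{x<y}n_{xy}!\,\prod_x(n_{xx}-1)!!\le\prod_{x,y}\sqrt{n_{xy}!},
\]
where $(-1)!!=1$.
There are $(T-1)!!\ge\sqrt{(T-1)!}$ matchings in all, so $P(\bj)^2\le T/\Lambda$.
As $P(\bj)$ depends only on the matrix,
\[
\Pr\bigl(\boldsymbol n(Y)=\boldsymbol n(\bj)\bigr)=\frac{P(\bj)\Lambda}{|D(\bi)|}\le\frac{T}{P(\bj)|D(\bi)|}.
\]
Taking logarithms and averaging with the weights $P(\bj)$ yields $\log|D(\bi)|-H(Y)\le\log T+H(\boldsymbol n(Y))$.
The matrix takes at most $(T+1)^{r^2}$ values, which proves the claim.
\end{proof}

We also need to be able to set some coordinates aside.
For $V_0\subset V$, let $D'(\bi)$ consist of the rearrangements of $\bi$ that leave the positions in $V_0$ fixed, and let $w^{S'}$ denote the average of $w$ over this set.
Comparing multinomial coefficients gives $|D(\bi)|\le T^{|V_0|}|D'(\bi)|$.
Hence, for every positive function $w$,
\begin{equation}\label{eq:aside}
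\log(w/w^S)\le\log(w/w^{S'})+|V_0|\log T .
\end{equation}

\begin{lemma}\label{lem:key}
Let $q>0$ be the sum of a pairwise and a symmetric function on $\IV$, and let $w=1+q^{-a}$ with $a>0$.
If $\bp$ satisfies \textup{(C1)}, then $\E_{\bp}\log(w/w^S)\le Ce^{CW}\sqrt T$, where $C=C(a,r)$.
\end{lemma}

\begin{proof}
Conditioning on one coordinate preserves both (C1) and the form of $q$.
By \eqref{eq:aside}, we may therefore assume that $T$ is even.
Let $X$ have distribution $\bp$, let $\tau$ be an independent uniformly random perfect matching, and let $Q$ be the cube through $X$ determined by $\tau$.

Given $\tau$ and $Q$, the signs that label $X$ have an Ising law of width $4W$.
To see this, note that $\gamma$ is constant on $Q$, and that each term $\phi$ in (C1) becomes a polynomial in at most two signs whose coefficients are bounded by $\max|\phi|$.
The terms that involve a given pair have norms summing to at most $2W$.
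They contribute at most $2W$ to $|b_l|$ and at most $2W$ to $\sum_{l'}|J_{ll'}|$.

Let $Y\in Q$ be obtained from $X$ by exchanging all pairs.
By a fixed rule, choose a subcube of $Q$ that attains the codimension $m$ of Lemma \ref{lem:subcube} at $X$.
Let $Z$ be the point of this subcube that agrees with $Y$ in all free signs.
If $Q$ is a single cell, put $Z=X$.
Since $Q$ has dimension at most $T/2$, we have $q(Z)\le T^2q(X)$.
Thus
\begin{equation}\label{eq:compare}
Z\in D(X),\qquad w(X)\le T^{2a}w(Z).
\end{equation}

The cells $Y$ and $Z$ differ in $d\le2m$ coordinates.
By Lemma \ref{lem:subcube}, $\Pr(d>z)\le e^{C(1+W)}z^{-1/2}$ for all $z>0$.
Given $Z$ and $d$, there are at most $\binom Tdr^d\le(erT/d)^d$ possibilities for $Y$.
The function $z\log(erT/z)$ vanishes at zero and has derivative $\log(rT/z)$, so
\begin{align}
H(Y\mid Z)&\le\log(T+1)+\int_0^T\log\frac{rT}{z}\,\Pr(d>z)\,dz\notag\\
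&\le\log(T+1)+e^{C(1+W)}(2\log r+4)\sqrt T.\label{eq:HYZ}
\end{align}

On each symmetric set $D$, the function $w/(|D|w^S)$ is a probability vector.
The nonnegativity of the KL-divergence, applied to the law of $Z$ given $X$, shows that
\[
\E\log\frac{w(Z)}{w^S(X)}\le\E\log|D(X)|-H(Z\mid X).
\]
Furthermore, $H(Z\mid X)\ge H(Y\mid X)-H(Y\mid Z)$.
Since $\tau$ is independent of $X$, Lemma \ref{lem:entropy} bounds $H(Y\mid X)$ from below.
Together with \eqref{eq:compare}, this gives
\[
\E\log\frac{w(X)}{w^S(X)}\le2a\log T+(r^2+1)\log(T+1)+H(Y\mid Z),
\]
and \eqref{eq:HYZ} completes the proof.
\end{proof}

To prove Theorem \ref{thm:neg}, put $q=\Psi(\rho)$ and $w=1+q^{-a}$.
By \eqref{eq:q}, we have $\rho\le Cw$ and $w^S\le C(1+\rho^S)=2C$.
Therefore
\begin{equation}\label{eq:rhow}
\log\rho\le\log(w/w^S)+C.
\end{equation}
Lemma \ref{lem:key} gives the result under (C1).
It extends to mixtures because $\E_{\bp}\log\rho$ is linear in $\bp$.\qed

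\subsection*{Proof of Theorem \ref{thm:lower} (ii) and (iii)}
Since $\Gamma_f\ge0$, we may assume that $T$ is large.
Choose pairs as in \eqref{eq:pairs}, and put
\[
L(\bi)=\sum_k(u_{i_{s_k}}-u_{i_{t_k}}).
\]
Then $|L|\le T/2$.
As $0\le\mu_{s_k}-\mu_{t_k}\le1$, conditions (C2) and (C3) give
\begin{equation}\label{eq:Lp}
\E_{\bp}L\ge\delta T,\qquad\mathrm{Var}_{\bp}(L)\le KT .
\end{equation}
On the other hand, \eqref{eq:subg} and Markov's inequality show that every symmetric set $D$ satisfies
\begin{equation}\label{eq:LD}
\E_D\,1\{|L|\ge z\}\le2e^{-z^2/T},\qquad z>0.
\end{equation}

(ii) Here $\Psi$ is an increasing bijection of $(0,\infty)$, and $\Psi^{-1}$ has polynomial growth.
By \eqref{eq:LD}, under the uniform law on $D$, the variable $L^2/T$ is stochastically smaller than $\log2$ plus a standard exponential variable.
Thus
\[
\E_D\,\Psi^{-1}(\kappa+\kappa L^2/T)\le\int_0^\infty\Psi^{-1}\bigl(\kappa(2+z)\bigr)e^{-z}\,dz .
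\]
The right-hand side tends to zero as $\kappa\downarrow0$ by dominated convergence.
Fix $\kappa>0$ for which it is at most one.
By continuity, for each $D$ there is $\gamma_D\ge\kappa$ such that
\[
\rho=\Psi^{-1}(\gamma_D+\kappa L^2/T)
\]
has average one on $D$.
This ratio belongs to the GS$[f]$ model, because $L^2$ is a quadratic form in the scores.
We have $\rho\ge\Psi^{-1}(\kappa)$ everywhere, and $\rho\ge cT^{1/\lambda}$ when $L\ge\delta T/2$.
By \eqref{eq:Lp}, the latter event has probability at least $1-4K/(\delta^2T)$ under $\bp$.
Hence $\E_{\bp}\log\rho\ge\lambda^{-1}\log T-C$.

(iii) Now $\Psi$ is a decreasing bijection of $(0,\infty)$, and $(r-1)L$ is an integer.
By \eqref{eq:Lp}, $L$ lies within $2\sqrt{KT}$ of its mean with probability at least $3/4$.
This interval contains $O(\sqrt T)$ possible values, so there is a value $\ell$ with
\begin{equation}\label{eq:atom}
\delta T/2\le\ell\le T/2,\qquad\Pr\nolimits_{\bp}(L=\ell)\ge cT^{-1/2}.
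\end{equation}
Put $\kappa=16\Psi(1/4)/\delta^2$, and on each symmetric set $D$ define
\[
q=\gamma_D+\kappa(L-\ell)^2/T^2,\qquad\rho=\Psi^{-1}(q).
\]
As $\gamma_D$ increases through the values for which $q>0$ on $D$, the average $\E_D\,\rho$ decreases continuously from $\infty$ to $0$.
Choose $\gamma_D$ so that this average is one.
The resulting ratio belongs to the GS$[f]$ model.
Each $D$ contains a cell with $q\le\Psi(1)$, and $q$ varies by at most $\kappa$ on $D$.
Hence
\begin{equation}\label{eq:floor}
\rho\ge\Psi^{-1}(\Psi(1)+\kappa)\quad\text{on }\IV .
\end{equation}

Suppose that $D$ contains a cell with $L=\ell$, so that $\gamma_D>0$.
The cells of $D$ with $|L|\le\delta T/4$ have $q\ge\kappa\delta^2/16$, and hence $\rho\le1/4$.
By \eqref{eq:LD}, the other cells form a fraction at most $2e^{-\delta^2T/16}$ of $D$.
Among them, those with $L\ne\ell$ have $q\ge\kappa/(rT)^2$, and hence $\rho\le CT^{2a}$.
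For large $T$, the cells with $L=\ell$ must therefore contribute at least $1/2$ to $\E_D\,\rho$.
They share one value of $\rho$, which is consequently at least $e^{\delta^2T/16}/4$.
Combining this with \eqref{eq:atom} and \eqref{eq:floor}, we obtain $\E_{\bp}\log\rho\ge c\sqrt T-C$.\qed

\subsection*{Proof of Corollary \ref{cor:normal}}
For $\lambda>0$, the bound follows from Theorem \ref{thm:pos}.
Let $\lambda<0$, fix a member of the model, and define $w$ as in \eqref{eq:rhow}.
Write the normal vector as the sum of $\boldsymbol\xi\sim N_T(\boldsymbol\nu,\boldsymbol\Sigma-K^{-1}I)$ and an independent $N_T(\boldsymbol0,K^{-1}I)$ vector.
Given $\boldsymbol\xi$, the variables $X_s$ are independent.

For $z\ge1$, put $V_0=\{s:|\xi_s|>z\}$.
The normal tail bound gives $\E|V_0|\le CTe^{-cz^2}$.
For $s\notin V_0$, every category has conditional probability at least $e^{-Cz^2}$.
Thus, given $\boldsymbol\xi$ and $(X_s)_{s\in V_0}$, the remaining variables satisfy (C1) with $W=Cz^2$.
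As a function of these variables, $q$ is still positive and is the sum of a pairwise and a symmetric function.
We apply Lemma \ref{lem:key} to them, noting that $w=w^{S'}$ if fewer than two remain.
With \eqref{eq:aside} and \eqref{eq:rhow}, this gives
\[
\E_{\bp}\log\rho\le Ce^{C_1z^2}\sqrt T+CTe^{-cz^2}\log T
\]
for some constant $C_1>0$.
The choice $z^2=\max\{1,(\log T)/(4C_1)\}$ yields $\Gamma_f(\bp)\le CT^{1-c}$, with new constants $c$ and $C$.
The remaining claims follow from Theorem \ref{thm:lower} (i) and $\Gamma_{\KL}(\bp)\le A(\bp)\le T\log r$.\qed

\end{document}
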